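# A CUBE-ROOT BARRIER FOR POINTWISE LIMIT LAWS OF PROJECTION ESTIMATORS OF THE HAZARD RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The histogram estimator of a smooth hazard rate $h$ from $n$ right-censored data is asymptotically normal at every point, with the same norming sequence, provided that its number $D$ of cells satisfies $D=o(n)$ and $n/D^3\to0$. We ask whether better projection spaces can remove the last condition. For nested spaces with stable local bases and dimensions growing by bounded ratios, the answer is no, however smooth $h$ and the bases are. If a non-degenerate limit law holds at rate $a_n$ on a set of positive measure where $h'\neq0$, then $a_n=o(n^{1/3})$. When $D^3=O(n)$, such points form a set of packing dimension zero. For continuous dyadic splines and Daubechies wavelets, convergence fails at every irrational point. The barrier disappears if nestedness is dropped, if the supports may exceed $1/D$ by any factor tending to infinity, or if compact support is replaced by rapid decay.

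*AMS Classification:* 62G05; 62G20; 62N02; 42C40.

*Keywords.* Hazard rate. Projection estimator. Central limit theorem. Nested models. Norm connection.

## 1. Introduction

In survival analysis, an estimate of the hazard rate $h$ is often read at a given time $x$, and its accuracy is assessed through a limit law. Brunel and Comte (2004) estimate $h$ from right-censored data by projection on a space $S_m$ of dimension $D_m$. Their risk bounds cover trigonometric polynomials, piecewise polynomials, wavelets and splines. Their Theorem 3.1,

$$\sqrt{\frac n{D_m}}\,\big(\hat h_m(x)-h(x)\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{h(x)}{1-F(x)}\Big),\tag{1.1}$$

where $F$ is the distribution function of the observed times, covers histograms only. It requires $n/D_m^3\to0$, so its rate is slower than $n^{1/3}$. The authors observe that histograms escape the restriction to dyadic points found in the wavelet literature. This suggests a question: *can one design models that share this property of histograms and have the small bias of wavelets or splines?*

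Earlier work accommodates the difficulty in two ways. Antoniadis et al. (1994) noticed that the variance of a wavelet estimator oscillates with the resolution at non-dyadic points. The limit theorems of Antoniadis et al. (1999) and Wu and Wells (2003) for the hazard rate accordingly use dyadic points. In regression, Zhou et al. (1998), Huang (2003), Belloni et al. (2015) and Cattaneo et al. (2020) divide by a standard deviation depending jointly on $n$ and $x$, so that no limiting variance is needed. The oscillating factor has itself been studied for particular bases. Giné and Nickl (2010) and Giné et al. (2011) treat Battle–Lemarié wavelets. Bull (2013) treats Daubechies wavelets and symlets with 6 to 20 vanishing moments, by certified computation. These works do not decide whether the oscillation can be removed, for instance by moving the knots, using several generators or changing the filter at each level.

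We prove that it cannot. In *every* nested collection with stable local bases, a limit law on a set of positive measure where $h'\ne0$ forces the condition $n/D_m^3\to0$ of Brunel and Comte. No continuity, translation invariance or self-similarity of the bases is assumed. We also show that such a collection cannot beat the histogram rate $n^{-2/3}$ in integrated risk if the constant $\Phi_0$ of their penalty is close to its least value 1. Three constructions then show that neither nestedness nor locality can be given up.

Our main tool is a lemma on linked configurations of points on spheres. It uses an idea of Feng and Käenmäki (2018), who deduce from the finite dimension of a space of polynomials that a compact algebraic surface contains no non-trivial self-affine set. Their maps are fixed invertible contractions. Ours change with the level and need be neither invertible nor contracting, and our identities hold only asymptotically, on a possibly thin set.

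Section 2 gives the framework. Section 3 presents the obstruction and its consequences for one estimator, and Section 4 deals with model selection. The constructions are stated in Section 5. The longer proofs are gathered in Section 6.

## 2. Notations and assumptions

The lifetimes $X_1^0,\dots,X_n^0$ are i.i.d. with hazard rate $h$. They are independent of the i.i.d. censoring times $C_1,\dots,C_n$. We observe $X_i=X_i^0\wedge C_i$ and $\delta_i=\mathbb 1_{\{X_i^0\le C_i\}}$, and we write $F$ for the distribution function of $X_i$ and $\bar F=1-F$.

Throughout, $h$ is continuous and positive on $[0,1]$, $F$ is continuous and $F(1)<1$. We put $v=h/\bar F$.

Let $Y(x)=\mathrm{card}\{i:X_i\ge x\}$. The cumulative hazard estimator $H_n$ of Brunel and Comte, which comes from the modified Kaplan–Meier estimator of Lo et al. (1989), is given by

$$\int_0^1t\,dH_n=\sum_{i:\,X_i\le1}\delta_i\,t(X_i)\ln\Big(1+\frac1{Y(X_i)}\Big).$$

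The norm and scalar product of $\mathbb L^2([0,1])$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $|\cdot|$ for Euclidean norms and for Lebesgue measure.

The packing dimension $\dim_PE$ is the infimum, over countable coverings $(E_p)$ of $E$, of the supremum of the upper box dimensions of the $E_p$. It is countably stable and dominates the Hausdorff dimension (Falconer (1990), Chapter 3).

## 3. Study of one estimator

### 3.1. The estimator and its variance

A model $S_m$ is a $D_m$-dimensional space of bounded Borel functions, defined at every point of $[0,1]$, on which $\|\cdot\|$ is a norm. A collection is a sequence of models with strictly increasing dimensions. For an orthonormal basis $(\varphi_\lambda)$ of $S_m$, let $K_m(x,y)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda(y)$. The minimizer over $S_m$ of the contrast $\|t\|^2-2\int_0^1t\,dH_n$, and the projection of a function $f$, are

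$$\hat h_m(x)=\int_0^1K_m(x,y)\,dH_n(y),\qquad f_m(x)=\int_0^1K_m(x,y)f(y)\,dy.$$

We set

$$k_m(x)=K_m(x,x)/D_m,\qquad\Phi_m^2=\sup_xk_m(x).$$

Thus $\int_0^1k_m=1$, and $\Phi_m\ge1$ is the best constant in the norm connection $\|t\|_\infty\le\Phi_m\sqrt{D_m}\|t\|$ on $S_m$. Histograms have $k_m\equiv1$. The following result is of a standard type.

**Proposition 3.1.** *Let $\sup_m\Phi_m<\infty$, let $m=m_n$ with $D_m=o(n)$, and let $x\in[0,1]$. Assume that $K_m(x,x)>0$ for large $n$ and that $\int_{|y-x|>\rho}K_m^2(x,y)\,dy=o(K_m(x,x))$ for every $\rho>0$. Then*

$$U_n(x):=\sqrt{\frac n{D_mk_m(x)v(x)}}\,\big(\hat h_m(x)-h_m(x)\big)\xrightarrow{\mathcal L}\mathcal N(0,1).$$

### 3.2. Local collections of models

A collection is *nested* if $S_m\subset S_{m+1}$ for all $m$. It is *local*, with constant $A\ge2$, if every $S_m$ has a basis $(B_\lambda)_{\lambda\in\Lambda_m}$, with associated points $z_\lambda\in[0,1]$, such that:

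- **(L1)** $S_m$ contains the constant functions.
- **(L2)** $\|B_\lambda\|_\infty\le A\sqrt{D_m}$, and $B_\lambda(x)=0$ for $|x-z_\lambda|>A/D_m$. An interval of length $1/D_m$ contains $z_\lambda$ for at most $A$ indices $\lambda$.
- **(L3)** $A^{-1}\sum a_\lambda^2\le\|\sum a_\lambda B_\lambda\|^2\le A\sum a_\lambda^2$ for all real coefficients $a_\lambda$.

These are the usual requirements on a local basis; compare Cattaneo et al. (2020), Assumptions 2 and 3. The following collections are nested and local:

- [DP], the dyadic piecewise polynomials of a given degree;
- [B], the dyadic splines of a given degree;
- [W], the Daubechies wavelet spaces, adapted to the interval as in Cohen et al. (1993).

We index these three so that the mesh is $2^{-m}$. Splines on any nested quasi-uniform knots are also nested and local. The regular piecewise polynomials [P] are local but not nested. The trigonometric collection [T] is nested but not local.

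Let $\Gamma$ be the Gram matrix of $(B_\lambda)$ and let $B_\lambda^*=\sum_\mu(\Gamma^{-1})_{\lambda\mu}B_\mu$ be the dual basis.

**Lemma 3.1.** *In a local collection, with constants $c,C>0$ depending only on $A$,*

$$|B_\lambda^*(y)|\le C\sqrt{D_m}\,e^{-cD_m|y-z_\lambda|},\qquad|K_m(x,y)|\le CD_me^{-cD_m|x-y|},\qquad c\le k_m(x)\le C.$$

Hence Proposition 3.1 applies to a local collection at every point, as soon as $D_{m_n}\to\infty$ and $D_{m_n}=o(n)$.

### 3.3. An obstruction to constant variance

Near a point, $k_m$ is the squared norm of a vector made of a bounded number of functions of $S_m$. If $k_m$ is constant, this vector moves on a sphere, and nestedness relates the vectors of successive levels linearly. The next lemma shows that such vectors cannot also represent a linear function at all scales. In it, $j$ stands for a level and $i$ for a point.

**Lemma 3.2.** *Let $\nu\ge1$ and $C>0$. There do not exist non-zero reals $\xi_i$ $(i\ge0)$, vectors $u_{j,i},c_j\in\mathbb R^\nu$ $(0\le j\le i)$ of norm at most $C$, and matrices $T_j$, such that*

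$$u_{j,i}=T_ju_{j+1,i}\quad(i>j),\tag{3.1}$$

$$|u_{j,i}|^2=|u_{j,j}|^2,\qquad c_j\cdot u_{j,i}=2^j\xi_i\quad(i\ge j).\tag{3.2}$$

*Proof.* Suppose that they exist. Identify two sequences when they agree for all large $i$, and let $W_j$ be the span of the $\nu$ coordinate sequences of $i\mapsto u_{j,i}$. By (3.1), $W_j\subset W_{j+1}$. Since $\dim W_j\le\nu$, there is $p$ such that $W_j=W_p$ for all $j\ge p$. For each $j\ge p$ there is thus a matrix $M_j$ such that $u_{j,i}=M_ju_{p,i}$ for all $i$ beyond some rank depending on $j$.

For $q\ge p$, let $\mathcal Q_q$ be the space of polynomials of degree at most 2 in $(\xi,u)\in\mathbb R\times\mathbb R^\nu$ that vanish at $(\xi_i,u_{p,i})$ for all $i\ge q$. These spaces increase with $q$ and have bounded dimension. So one of them, say $\mathcal Q_q$, contains all the others. By (3.2) it contains, for *every* $j\ge p$, the two polynomials

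$$|M_ju|^2-|u_{j,j}|^2\qquad\text{and}\qquad c_j\cdot M_ju-2^j\xi.$$

Evaluating them at $(\xi_q,u_{p,q})$ gives $2^j|\xi_q|\le|c_j|\,|M_ju_{p,q}|\le C^2$ for all $j\ge p$. This contradicts $\xi_q\ne0$. □

A compactness argument turns the lemma into a uniform statement. Within a bounded number of levels, either the variance factor or the rescaled bias must fluctuate by a fixed amount.

**Proposition 3.2.** *Given $A\ge2$, $R\ge2$ and $\theta\in(0,1/2]$, there are an integer $L$ and a number $\varepsilon>0$ with the following property. Consider a nested local collection with constant $A$, a bounded Borel function $f$, and a point $x\in(0,1)$ where $f'(x)$ exists and is not zero. Put $b_m=f_m-f$. Then for every large enough integer $s$, all indices $m(0)\le\dots\le m(L)$ such that*

$$2^{s+j}\le D_{m(j)}\le R\,2^{s+j}\qquad(0\le j\le L),\tag{3.3}$$

*and all points $y_0,\dots,y_L$ such that*

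$$\theta^{i+1}\le2^s|y_i-x|\le2^{-i}\qquad(0\le i\le L),\tag{3.4}$$

*we have*

$$\max_{0\le j\le i\le L}\Big\{|k_{m(j)}(y_i)-k_{m(j)}(x)|+\frac{2^{s+j}}{|f'(x)|}\,|b_{m(j)}(y_i)-b_{m(j)}(x)|\Big\}>\varepsilon.\tag{3.5}$$

### 3.4. Limit laws

Let $(m_n)$ be a deterministic sequence and write $D(n)=D_{m_n}$. We assume that, for some $R\ge2$,

$$D(n)\to\infty,\qquad D(n)=o(n),\qquad D(n+1)\le R\,D(n).\tag{3.6}$$

This holds whenever $D(n)$ is of order $n^\gamma$ with $0<\gamma<1$. Our main result is the following.

**Theorem 3.1.** *Consider a nested local collection, a sequence $(m_n)$ satisfying (3.6) and arbitrary numbers $a_n>0$. Let $\mathcal C$ be the set of $x\in(0,1)$ at which $a_n(\hat h_{m_n}(x)-h(x))$ converges in law to a non-degenerate limit. Let $\mathcal C'$ be the set of $x\in\mathcal C$ at which $h'(x)$ exists and is not zero.*

*(i) If $\mathcal C'$ is not Lebesgue-null, then $n/D(n)^3\to0$ and $a_n=o(n^{1/3})$.*

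*(ii) If $D(n)^3=O(n)$, then $\mathcal C'$ has packing dimension zero.*

*(iii) If the models contain the affine functions, then $\mathcal C$ has packing dimension zero, without further condition on $D(n)$.*

The limit may have any mean and any variance, both depending on $x$. Part (i) is exact: by Proposition 3.1, for Lipschitz $h$, dyadic histograms satisfy (1.1) everywhere when $n/D(n)^3\to0$ and $D(n)=o(n)$. The restriction to $h'\ne0$ is needed, since histograms have no bias when $h$ is constant.

For the classical dyadic collections, the exceptional set can be located.

**Theorem 3.2.** *Consider* [DP] *or* [B] *with degree at least one, or* [W] *with at least two vanishing moments. Assume (3.6), and that $m_n$ takes every large enough integer value. Then at every irrational $x\in(0,1)$, the sequence $\sqrt{n/D(n)}\,(\hat h_{m_n}(x)-h(x))$ has no limit in law.*

**Remark 3.1.** For these collections $k_m(x)$ converges at dyadic points, by (6.3) below. So $\mathcal C$ can be dense in Theorem 3.1.

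**Remark 3.2.** Confidence intervals that use the exact factor $k_m(x)$ are not affected. The theorems say that no choice of nested local models allows this factor to be dropped beyond the histogram rate. Their proofs use the statistical model only through Proposition 3.1, so they apply to any projection estimator with a limit theorem of that form.

## 4. The adaptive estimator

The penalty of Brunel and Comte is proportional to $\Phi_0^2(\int_0^1v)D_m/n$, where $\Phi_0$ is an upper bound for the $\Phi_m$. It is natural to look for collections with $\Phi_0$ close to 1. Among nested local collections, this rules out adaptation to smoothness greater than one, even for an oracle.

**Theorem 4.1.** *For $A,R\ge2$ there is $\varepsilon_0=\varepsilon_0(A,R)>0$ such that the following holds. Consider a nested local collection with constant $A$ and $D_{m+1}\le RD_m$. Let $E_h$ be the set of $x\in(0,1)$ at which $h'(x)$ exists and is not zero. If $\limsup_m\Phi_m^2<1+\varepsilon_0|E_h|$, then*

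$$\liminf_{m\to\infty}D_m\|h-h_m\|>0\qquad\text{and}\qquad\liminf_{n\to\infty}n^{2/3}\,\mathbb E\Big(\inf_m\|\hat h_m-h\|^2\Big)>0.$$

In particular, if $\Phi_m\to1$, no selection rule beats the rate $n^{-2/3}$ at any non-constant $h$ of class $C^1$. Taking $h(x)=1+x$ shows also that $\limsup\Phi_m^2\ge1+\varepsilon_0$ whenever the models contain the affine functions. The constant $\varepsilon_0$ comes from compactness and is not explicit.

*Proof.* Take $L$ and $\varepsilon$ from Proposition 3.2 with $\theta=1/2$, and put $\varepsilon_0=\varepsilon/(4(L+1)^2)$. Let $b_m=h_m-h$, and suppose that $D_m\|b_m\|\to0$ along a subsequence.

For $m$ in this subsequence, let $s=\lceil\log_2D_m\rceil$ and let $m(j)$ be the first index with $D_{m(j)}\ge2^{s+j}$. Then (3.3) holds and $m(j)\ge m$. By nestedness,

$$2^{s+j}\|b_{m(j)}\|\le2^{L+1}D_m\|b_m\|\to0\qquad(0\le j\le L).$$

Take $y_i=x+2^{-s-i}$, and extend $b_m$ by 0 and $k_m$ by 1 outside $[0,1]$. As functions of $x$, the differences $2^{s+j}(b_{m(j)}(y_i)-b_{m(j)}(x))$ tend to 0 in $\mathbb L^2$, hence almost everywhere along a further subsequence. By (3.5), the function

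$$V_m(x)=\sum_{0\le j\le i\le L}|k_{m(j)}(y_i)-k_{m(j)}(x)|$$

then has lower limit at least $\varepsilon$ almost everywhere on $E_h$. Since $\int k_m=1$, we have $\int|k_m-1|=2\int(k_m-1)_+\le2(\Phi_m^2-1)$. Fatou's lemma gives

$$\varepsilon|E_h|\le4(L+1)^2\big(\limsup\Phi_m^2-1\big),$$

contrary to the assumption. This proves the first claim.

Now let $m_n$ be the first index with $D_{m_n}\ge n^{1/3}$, and let $n$ be large. For $m\le m_n$, we have $\|\hat h_m-h\|^2\ge\|h-h_{m_n}\|^2\ge c_1n^{-2/3}$ with $c_1>0$. For $m\ge m_n$, the projection of $\hat h_m-h$ on $S_{m_n}$ is $\hat h_{m_n}-h_{m_n}$. Therefore, by Lemma 3.1, there is $c_2>0$ such that

$$n^{2/3}\inf_m\|\hat h_m-h\|^2\ge\min\big(c_1,\,n^{2/3}\|\hat h_{m_n}-h_{m_n}\|^2\big)\ge\int_0^1\min\big(c_1,\,c_2U_n^2(x)\big)\,dx.$$

By Proposition 3.1, the expectation of the right-hand side has a positive limit. □

## 5. Three collections that cross the barrier

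We say that $h\in C^\alpha$ if $h$ has $\lceil\alpha\rceil-1$ derivatives on $[0,1]$, the last being Hölder with exponent $\alpha+1-\lceil\alpha\rceil$.

**Theorem 5.1.** *Let $r\ge1$ be an integer. There are collections of each of the following kinds for which $D_{m+1}/D_m$ is bounded and $\sup_x|k_m(x)-1|\to0$.*

*(a) A local collection with $k_m\equiv1$ and $D_m=(r+1)^2m$, where $S_m$ contains the piecewise polynomials of degree $r$ on $m$ equal cells. No model of smaller dimension contains these functions and has $k_m\equiv1$.*

*(b) For any given sequence $A_m\to\infty$, a nested collection containing the polynomials of degree $r$ and satisfying* (L1)–(L3) *for large $m$ with $A_m$ in place of $A$.*

*(c) The nested periodic wavelet spaces, with $D_m=2^m$, of a real orthonormal scaling function $\phi$ in the Schwartz class such that $\sum_{k\in\mathbb Z}\phi^2(y-k)=1$ for all $y$.*

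*Let $h\in C^\alpha$, where $0<\alpha\le r+1$ in cases (a) and (b), and $\alpha>0$ is arbitrary in case (c). If $D(n)=o(n)$ and $n/D(n)^{2\alpha+1}\to0$, then (1.1) holds at every $x\in(0,1)$. In cases (a) and (b) it holds at $0$ and $1$ as well.*

These collections give the histogram limit law at rates arbitrarily close to $n^{\alpha/(2\alpha+1)}$. By (a), nestedness is needed in Theorem 3.1. By (b), the constant $A$ cannot be allowed to tend to infinity, however slowly. These two constructions add functions that raise the variance to a common level, and they are meant as counterexamples. Collection (c) only changes the phase of Meyer's scaling function, and it gives a wavelet limit theorem free of dyadic points. We do not know whether Theorem 3.1 extends to all bases with exponential decay.

## 6. Proofs

### 6.1. Proof of Proposition 3.1

We use the martingale method of Ramlau-Hansen (1983). Let $t=K_m(x,\cdot)/\sqrt{K_m(x,x)}$. Then $\|t\|=1$, $\|t\|_\infty=o(\sqrt n)$ and $\int t^2v\to v(x)$. We must show that $\sqrt n\,(\int t\,dH_n-\int th)$ tends in law to $\mathcal N(0,v(x))$.

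Let $N_i(y)=\delta_i\mathbb 1_{\{X_i\le y\}}$ and $M_i(y)=N_i(y)-\int_0^{y\wedge X_i}h$, and let $N$ and $M$ be their sums over $i$. The $M_i$ are independent martingales with predictable variations $\int_0^{y\wedge X_i}h$. The process $\chi(y)=\mathbb 1_{\{Y(y)\ge n\bar F(1)/2\}}$ is predictable, and it equals 1 on $[0,1]$ with probability tending to one. On that event,

$$\int t\,dH_n-\int th=\frac1n\sum_{i=1}^n\int\frac t{\bar F}\,dM_i+\int t\chi\Big(\frac1Y-\frac1{n\bar F}\Big)dM+\int t\chi\Big(\ln\big(1+\tfrac1Y\big)-\frac1Y\Big)dN.$$

The second term has second moment

$$\int t^2h\;\mathbb E\Big(\frac{\chi\,(Y-n\bar F)^2}{Yn^2\bar F^2}\Big)=O(n^{-2}).$$

The third is $O(\|t\|_\infty/n)=o(n^{-1/2})$, because $|\ln(1+1/Y)-1/Y|\le Y^{-2}$ and $N(1)\le n$. The summands of the first term are i.i.d. and centered, have variance $\int t^2v$, and are bounded by $C\|t\|_\infty=o(\sqrt n)$. Lindeberg's theorem concludes. □

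### 6.2. Proof of Lemma 3.1

The decay of inverses of band matrices is classical (Demko (1977)); we recall an argument. Write $D=D_m$. By (L3),

$$\Gamma^{-1}=A^{-1}\sum_{p\ge0}(I-\Gamma/A)^p,\tag{6.1}$$

and $I-\Gamma/A$ has operator norm at most $1-A^{-2}$. By (L2), the $(\lambda,\mu)$ entry of the $p$-th term vanishes if $D|z_\lambda-z_\mu|>2Ap$. Hence $|(\Gamma^{-1})_{\lambda\mu}|\le Ae^{-cD|z_\lambda-z_\mu|}$.

A bounded number of the $B_\mu$ are non-zero at a given point, and $K_m(x,y)=\sum_\lambda B_\lambda(x)B^*_\lambda(y)$. This gives the three upper bounds.

By (L1), $\int K_m(x,y)\,dy=1$. So the integral over $|y-x|\le C'/D$ is at least $1/2$ for a suitable $C'=C'(A)$. Since $\int K_m^2(x,y)\,dy=K_m(x,x)$, the Cauchy–Schwarz inequality gives $1/4\le2C'k_m(x)$. □

### 6.3. Proof of Proposition 3.2

Suppose that the statement is false. Then for each $L\ge1$ there are a collection, a function $f$ and a point $x$ such that, for arbitrarily large $s$, some $m(j)$ and $y_i$ satisfy (3.3) and (3.4) and make the maximum in (3.5) at most $1/L$. By (L1) we may replace $f$ by $(f-f(x))/f'(x)$, so we assume that $f(x)=0$ and $f'(x)=1$.

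Fix $L$, and take such a configuration with $s$ as large as needed below. The constants $C$ and $\nu$ will depend only on $A$ and $R$.

*Local coordinates.* Put $d_j=D_{m(j)}$ and $I_j=[x-2^{-s-j},x+2^{-s-j}]\subset[0,1]$. The set

$$\Lambda'_j=\{\lambda\in\Lambda_{m(j)}:|z_\lambda-x|\le(A+R)/d_j\}$$

has at most $\nu$ elements, and the other basis functions vanish on $I_j$. Let $Q_j$ be the principal submatrix, indexed by $\Lambda_j'$, of the inverse Gram matrix of $S_{m(j)}$. Its eigenvalues lie in $[1/A,A]$. Define

$$u_j(y)=d_j^{-1/2}Q_j^{1/2}\,(B_\lambda(y))_{\lambda\in\Lambda_j'},$$

completed by zeros to a vector of $\mathbb R^\nu$. On $I_j$ we have $|u_j|^2=k_{m(j)}\le C$.

Every $t\in S_{m(j)}$ equals $\sum_\lambda\langle t,B_\lambda^*\rangle B_\lambda$. So it coincides on $I_j$ with $c(t)\cdot u_j$, for a vector $c(t)$ such that

$$|c(t)|\le C\sqrt{d_j}\,\max_{\lambda\in\Lambda_j'}|\langle t,B_\lambda^*\rangle|\le C\sqrt{Ad_j}\,\|t\|.\tag{6.2}$$

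*Nestedness.* For $j<L$, the coordinates of $u_j$ belong to $S_{m(j+1)}$ and have norm at most $Cd_j^{-1/2}$. Moreover $d_{j+1}\le2Rd_j$. Applying (6.2) at level $j+1$ gives $u_j=T_ju_{j+1}$ on $I_{j+1}$, for a matrix $T_j$ with entries bounded by $C$.

*The linear function.* The function $f$ is bounded, and $|f(y)|\le2|y-x|$ on a fixed neighbourhood of $x$. For large $s$, Lemma 3.1 therefore gives

$$|f_{m(j)}(x)|\le Cd_j^{-1},\qquad|\langle f,B_\lambda^*\rangle|\le Cd_j^{-3/2},\qquad|\langle1,B_\lambda^*\rangle|\le Cd_j^{-1/2}\qquad(\lambda\in\Lambda_j').$$

The complement of the neighbourhood contributes an exponentially small amount, which is why $C$ does not depend on $f$.

Let $t_j=2^{s+j}(f_{m(j)}-f_{m(j)}(x))\in S_{m(j)}$ and $c_j=c(t_j)$. Since $\langle f_{m(j)},B^*_\lambda\rangle=\langle f,B^*_\lambda\rangle$ and $2^{s+j}\le d_j$, (6.2) shows that $|c_j|\le C$. For $y\in I_j$,

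$$c_j\cdot u_j(y)=2^{s+j}f(y)+2^{s+j}\big(b_{m(j)}(y)-b_{m(j)}(x)\big).$$

For large $s$ we also have $2^{s+j}|f(y)-(y-x)|\le1/L$ on $I_j$.

*Passage to the limit.* Set $\xi_i=2^s(y_i-x)$ and $u_{j,i}=u_j(y_i)$. Note that $y_i\in I_j$ for $i\ge j$. For indices at most $L$, relation (3.1) holds exactly, and the two relations (3.2) hold with errors at most $2/L$.

The $u_{j,i}$, $c_j$ and $T_j$ are bounded uniformly in $L$, and $\theta^{i+1}\le|\xi_i|\le1$. Let $L\to\infty$ and extract a diagonal subsequence along which they all converge. The limits satisfy (3.1) and (3.2) with $\xi_i\ne0$, which contradicts Lemma 3.2. □

### 6.4. Proof of Theorem 3.1

Say that a set $E$ is $(\theta,L)$-*thick at $(x,s)$* if it contains points $y_0,\dots,y_L$ satisfying (3.4). The next lemma rests on pigeonhole arguments of a kind familiar in fractal geometry.

**Lemma 6.1.** *(a) If $E\subset(0,1)$ has positive outer measure, there is $x\in E$ such that, for each $L$, $E$ is $(1/2,L)$-thick at $(x,s)$ for all large $s$.*

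*(b) For each $\eta>0$ there is $\theta\in(0,1/2]$ with the following property. If $E\subset(0,1)$ and $\dim_PE>\eta$, there is $x\in E$ such that, for each $L$, $E$ is $(\theta,L)$-thick at $(x,s)$ for arbitrarily large $s$.*

*Proof.* For (a), take a point of outer density of $E$. For (b), fix an integer $q\ge4/\eta$ and put

$$J(x)=\{j\ge0:\ 2^{-j-1}<|y-x|\le2^{-j}\text{ for some }y\in E\}.$$

We claim that $J(x)$ has upper density greater than $1/q$ for some $x\in E$. If not, $E$ is the union of the sets

$$E_p=\{x\in E:\ \mathrm{card}(J(x)\cap[0,l))\le2l/q\text{ for all }l\ge p\}.$$

Let $l\ge p$, and let $\Delta_0$ be a non-empty subset of $E_p$ whose points are more than $2^{-l}$ apart. As long as $\Delta_k$ has at least two points, cut its convex hull into four equal intervals, and let $\Delta_{k+1}$ be the part of $\Delta_k$ in the most populated one. The process ends at a singleton $\{x\}$ after $k^*\ge\log_4\mathrm{card}\,\Delta_0$ steps.

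For $k<k^*$, let $\rho_k>2^{-l}$ be the largest distance from $x$ to a point of $\Delta_k$. It lies between $\frac12\mathrm{diam}\,\Delta_k$ and $\mathrm{diam}\,\Delta_k$, so it is at least halved at each step. The $\rho_k$ thus give $k^*$ distinct elements of $J(x)\cap[0,l)$. It follows that $\mathrm{card}\,\Delta_0\le2^{4l/q}$. So each $E_p$ has upper box dimension at most $\eta$, which contradicts $\dim_PE>\eta$ and proves the claim.

Fix such an $x$, and fix $L$. There are arbitrarily large $s$ such that

$$\mathrm{card}(J(x)\cap[s,s+l))\ge l/q\qquad\text{for all }1\le l\le q(L+1).$$

Otherwise the large integers could be cut into consecutive blocks of bounded length, in each of which $J(x)$ has proportion less than $1/q$.

For such an $s$, list $J(x)\cap[s,\infty)$ as $s+j_0<s+j_1<\cdots$. Then $i\le j_i\le q(i+1)-1$ for $i\le L$. The corresponding points of $E$ satisfy (3.4) with $\theta=2^{-q}$. □

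We turn to the theorem, and may assume that $\mathcal C$ is not empty. Put $w_n=a_n^2D(n)/n$. Then

$$a_n(\hat h_{m_n}(x)-h(x))=\sqrt{w_nk_{m_n}(x)v(x)}\;U_n(x)+a_n(h_{m_n}(x)-h(x)).$$

Let $x\in\mathcal C$. Both $U_n(x)$ and this affine function of it have non-degenerate limit laws. By the convergence of types theorem (Billingsley (1995), Theorem 14.2), $w_nk_{m_n}(x)$ has a finite positive limit and $a_n(h_{m_n}(x)-h(x))$ has a finite limit. Lemma 3.1 then gives $w:=\inf_nw_n>0$ and $\sup_nw_n<\infty$. In particular $a_n^2=O(n/D(n))$, so the second conclusion of (i) follows from the first.

In cases (i) and (ii), let $f=h$ and $Z=\mathcal C'$. In case (iii), let $f(x)=x$ and $Z=\mathcal C$, so that $b_m=f_m-f$ vanishes. In all cases, $w_nk_{m_n}$ and $a_nb_{m_n}$ converge pointwise on $Z$.

Suppose that the theorem fails. In case (i), $Z$ has positive outer measure and $D(n)^3\le C_0n$ for infinitely many $n$, for some constant $C_0$. In cases (ii) and (iii), $\dim_PZ>\eta$ for some $\eta>0$. In case (ii), moreover, $D(n)^3\le C_0n$ for all $n$. Take $\theta$ from the relevant part of Lemma 6.1, then $L$ and $\varepsilon$ from Proposition 3.2. Choose $\tau>0$ such that

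$$\tau\big(1+\sqrt{C_0}\,(R2^L)^{3/2}\big)\le\varepsilon,$$

with $C_0=0$ in case (iii).

*Reduction to uniform convergence.* To each $x\in Z$ attach positive integers $p,n'$ and rationals $q_1,q_2$ such that $|f'(x)|\ge1/p$ and, for all $n\ge n'$,

$$|w_nk_{m_n}(x)-q_1|\le\tau w/2,\qquad|a_nb_{m_n}(x)-q_2|\le\tau\sqrt w/(2p).$$

This splits $Z$ into countably many classes. One of them, $E$, has positive outer measure in case (i), and packing dimension greater than $\eta$ in the other cases. For $x,y\in E$ and $n\ge n'$,

$$|k_{m_n}(y)-k_{m_n}(x)|\le\tau,\qquad\frac{|b_{m_n}(y)-b_{m_n}(x)|}{|f'(x)|}\le\tau\sqrt{\frac{D(n)}n}.$$

*Choice of the levels.* Let $x\in E$ be given by Lemma 6.1. There are arbitrarily large $s$ and $n^*$ such that:

- $E$ is $(\theta,L)$-thick at $(x,s)$;
- $2^s\le D(n^*)\le R2^s$;
- $D(n^*)^3\le C_0n^*$ in cases (i) and (ii).

In case (i), choose $n^*$ first and put $s=\lfloor\log_2D(n^*)\rfloor$. In the other cases, choose $s$ first and let $n^*$ be the first $n$ with $D(n)\ge2^s$.

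Let $n_j$ be the first $n\ge n^*$ with $D(n)\ge2^{s+j}$, and let $m(j)=m_{n_j}$. By (3.6), condition (3.3) holds. Either $n_{j+1}=n_j$ or $D(n_j)<2^{s+j+1}\le D(n_{j+1})$, so $m(j)\le m(j+1)$. In cases (i) and (ii), for $j\le L$,

$$2^{s+j}\sqrt{D(n_j)/n_j}\le(R2^{s+L})^{3/2}/\sqrt{n^*}\le\sqrt{C_0}\,(R2^L)^{3/2}.$$

With points $y_i\in E$ satisfying (3.4), the maximum in (3.5) is therefore at most $\varepsilon$ in all three cases. This contradicts Proposition 3.2. □

### 6.5. Proof of Theorem 3.2

We first show that there is a continuous 1-periodic function $\sigma^2$ such that

$$k_m(x)-\sigma^2(2^mx)\to0\qquad\text{for each }x\in(0,1).\tag{6.3}$$

For [DP] the difference is zero, and $\sigma^2$ is given on $[0,1]$ by a non-constant polynomial symmetric about $1/2$.

For [B] and [W], the basis functions are the $2^{m/2}\phi(2^m\cdot-k)$, except within $O(2^{-m})$ of the endpoints. Here $\phi$ is continuous and compactly supported, and it is a finite linear combination of the $\phi(2\cdot-k)$. For a constant $\mu$, it satisfies

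$$\sum_k\phi(y-k)=1,\qquad\sum_k(k+\mu)\phi(y-k)=y.\tag{6.4}$$

Let $\Gamma_\infty$ be the Gram matrix of $(\phi(\cdot-k))_{k\in\mathbb Z}$, and set

$$\sigma^2(y)=\sum_{k,l}(\Gamma_\infty^{-1})_{kl}\,\phi(y-k)\phi(y-l).$$

The expansion (6.1) holds for $\Gamma_\infty$ too. For $k,l$ within a bounded distance of $2^mx$, the two expansions have the same $(k,l)$ entries up to an order $p$ that tends to infinity with $m$. Since $D_m/2^m\to1$, (6.3) follows.

Suppose now that there is a limit law at $x$. It is non-degenerate by Proposition 3.1, since $k_m\ge c$. By convergence of types, $k_{m_n}(x)$ converges, and hence so does $\sigma^2(2^mx)$. Let $\Omega\subset\mathbb R$ be the closed 1-periodic set of cluster points of $2^mx$ modulo 1. Then $2\Omega\subset\Omega$, and $\sigma^2$ is constant on $\Omega$.

The set $\Omega$ has no accumulation point. This is clear for [DP]. For [B] and [W], suppose that $z+\xi_i\in\Omega$ with $0<|\xi_i|\le2^{-i}$ for all $i\ge0$. For $i\ge j$, the point $y_{j,i}=2^j(z+\xi_i)$ belongs to $\Omega\cap[2^jz-1,2^jz+1]$.

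Let $\Lambda_j'$ be the set of $k$ such that $\phi(\cdot-k)$ is not identically zero on this interval. Let $Q_j$ be the corresponding principal submatrix of $\Gamma_\infty^{-1}$, and put

$$u_{j,i}=Q_j^{1/2}\,(\phi(y_{j,i}-k))_{k\in\Lambda_j'},$$

completed by zeros to a fixed dimension. The refinement equation of $\phi$ gives (3.1), and $|u_{j,i}|^2=\sigma^2(y_{j,i})$ is constant. By (6.4),

$$2^j\xi_i=\sum_{k\in\Lambda_j'}(k+\mu-2^jz)\,\phi(y_{j,i}-k),$$

with coefficients bounded uniformly in $j$. So (3.2) holds with bounded vectors $c_j$, contrary to Lemma 3.2.

Thus $\Omega$ is finite modulo 1. Write $2^mx=\omega_m+e_m$ with $\omega_m\in\Omega$ and $e_m\to0$. The points $2\omega_m$ and $\omega_{m+1}$ of $\Omega$ differ by $e_{m+1}-2e_m\to0$, so they coincide for large $m$. Then $e_{m+1}=2e_m$, which forces $e_m=0$. Hence $2^mx$ takes finitely many values modulo 1, and $x$ is rational. □

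### 6.6. Proof of Theorem 5.1

In each case we check that $k_m\to1$ uniformly, that $K_m(x,\cdot)$ concentrates at $x$, and that $h_m(x)-h(x)=O(D_m^{-\alpha})$. Proposition 3.1 then gives (1.1).

Cells are closed on the left, and functions are defined at 1 by their left limit. The *diagonal* of a space is the sum of the squares of an orthonormal basis. Let $\pi_0$ be the diagonal of the space of polynomials of degree at most $r$ on $[0,1]$. The Legendre basis shows that $\pi_0\le\pi_0(0)=(r+1)^2$.

**(a)** The function $\rho=(r+1)^2-\pi_0$ is non-negative and has integral $N=r(r+1)$. We fill this deficit with orthonormal functions of equal modulus, a device known in density functional theory (Harriman (1981)).

By the theorem of Hobby and Rice (1965), for any finite family of integrable functions there is a step function with values $\pm1$ orthogonal to all of them. We can thus choose such step functions $s_1,\dots,s_N$ in turn, so that $g_i=s_i\sqrt{\rho/N}$ is orthogonal to the polynomials of degree $r$ and to $g_1,\dots,g_{i-1}$. The $g_i$ have norm one. Together with the polynomials, they span a space whose dimension and diagonal both equal $(r+1)^2$.

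Let $S_m$ be the sum of the rescaled copies of this space on $m$ equal cells. The collection is local and $k_m\equiv1$. The function $K_m(x,\cdot)$ is bounded by $D_m$, vanishes outside the cell of $x$, and reproduces the polynomials of degree $r$. Hence $\|h-h_m\|_\infty=O(m^{-\alpha})$.

Finally, any model containing the piecewise polynomials has diagonal at least $(r+1)^2m$ at 0. This proves minimality.

**(b)** The functions added at one level must now be kept at all later levels. We choose them so that they are eventually absorbed by the piecewise polynomials.

Let $q=2^{r+1}$. The cells of generation $j$ are the intervals $[kq^{-j},(k+1)q^{-j})$. Let $P_j$ be the space of piecewise polynomials of degree $r$ on these cells. With functions on $[0,1)$ extended periodically, its diagonal is $\pi_j(x)=q^j\pi_0(q^jx)$.

Let $w_0$ be the product of the first $r+1$ Rademacher functions, and let $w_l(x)=w_0(q^lx)$. The function $w_l$ takes the values $\pm1$ and is constant on the cells of generation $l+1$. It is orthogonal to the polynomials of degree $r$ on each cell of generation $l$. For $l=0$, this is because $x^k$ expands in products of at most $k$ Rademacher functions; the general case follows by scaling.

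Put $Q=q(r+1)^2$ and $\rho=Q-\pi_1+\pi_0\ge0$. The integral $N=Q-(q-1)(r+1)$ of $\rho$ is a positive integer. For $\ell\ge1$, let $\rho_\ell$ be obtained by averaging $\rho$ on the cells of generation $\ell$, so that $\rho_\ell\to\rho$ uniformly. The functions

$$g_{\ell,i}=\sqrt{\rho_\ell/N}\;w_{\ell+i}\,w_{\ell+N},\qquad0\le i<N,$$

are orthonormal, and their squares add up to $\rho_\ell$. They belong to $P_{\ell+N+1}$ and are orthogonal to $P_{\ell+N}$.

Let $(\ell_j)_{j\ge0}$ be a non-decreasing sequence of positive integers tending to infinity, and put $e_j=j+\ell_j+N$. Let $G_j$ be spanned by the rescaled copies of the $g_{\ell_j,i}$ on all cells of generation $j$. Then $G_j\subset P_{e_j+1}$ and $G_j\perp P_{e_j}$. Since $e_j$ is strictly increasing, the $G_j$ are mutually orthogonal. The diagonal of $G_j$ is

$$q^j\rho_{\ell_j}(q^jx)=Qq^j-\pi_{j+1}(x)+\pi_j(x)+o(q^j),$$

uniformly in $x$. Define the nested spaces

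$$S_m=P_m+\sum_{j<m}G_j=P_m\oplus\bigoplus_{j_m\le j<m}G_j,\qquad j_m=\min\{j:e_j\ge m\}.$$

The last sum is orthogonal. We have $j_m\to\infty$ and, for large $m$,

$$\ell_{j_m-1}+N\le m-j_m\le\ell_m+N.$$

In particular $m-j_m\to\infty$. The diagonals telescope:

$$K_m(x,x)=\pi_{j_m}(x)+\sum_{j=j_m}^{m-1}(Q+o(1))q^j=\Big(\frac Q{q-1}+o(1)\Big)q^m,$$

uniformly in $x$. Integration gives $D_m\sim Qq^m/(q-1)$, so $k_m\to1$ uniformly.

The orthonormal basis given by this decomposition has a bounded number of functions on each cell of the generations $j_m,\dots,m$. They are all bounded by $Cq^{m/2}$. Take for $z_\lambda$ the left endpoint of the supporting cell. Then (L1)–(L3) hold for large $m$ with constant $Cq^{\ell_m}$, where $C$ depends only on $r$. If $\ell_m$ grows slowly enough, this constant is eventually at most $A_m$. Also $K_m(x,y)=0$ for $|x-y|>q^{-j_m}$.

For the bias, let $\Pi_j$ be the projection on $P_j$, so that $\|h-\Pi_jh\|_\infty\le Cq^{-\alpha j}$. The projections on the $G_j$ are uniformly bounded for the supremum norm, and the one on $G_j$ annihilates $\Pi_{e_j}h$. Hence

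$$\|h-h_m\|_\infty\le Cq^{-\alpha m}+C\sum_{j\ge j_m}q^{-\alpha e_j}=O(q^{-\alpha m}).$$

**(c)** Write $\hat\phi(\omega)=\int\phi(y)e^{-2\pi i\omega y}dy$. Let $g\ge0$ be Meyer's window (Daubechies (1992)). It is smooth and even, equals 1 on $[-1/3,1/3]$, vanishes outside $[-2/3,2/3]$, and satisfies $g^2(\omega)+g^2(1-\omega)=1$ on $[0,1]$.

Let $\zeta$ be a real zero of the Bessel function $J_0$. For $0\le\omega\le1$, put

$$W(\omega)=\frac1\gamma\int_0^\omega g(u)g(1-u)\,du,\qquad\beta(\omega)=\frac\zeta2\big(\cos(2\pi W(\omega))-1\big),$$

where $\gamma>0$ is chosen so that $W(1)=1$. Then $\beta=0$ on $[0,1/3]$, and $\beta(1-\omega)=\beta(\omega)$. Extend $\beta$ to an odd function vanishing outside $[-1,1]$, and define $\hat\phi=ge^{i\beta}$.

The function $\phi$ is real and in the Schwartz class, and its integer translates are orthonormal. Their closed span contains every square integrable function with spectrum in $[-1/3,1/3]$, and only functions with spectrum in $[-2/3,2/3]$. Its dyadic dilates are therefore nested, and $\phi$ is a scaling function.

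The $l$-th Fourier coefficient of $\sum_k\phi^2(y-k)$ is $\int\hat\phi(\omega)\hat\phi(l-\omega)\,d\omega$. It equals 1 for $l=0$ and vanishes for $|l|\ge2$. For $l=1$ it equals

$$\int_0^1g(\omega)g(1-\omega)e^{2i\beta(\omega)}d\omega=\gamma e^{-i\zeta}\int_0^1e^{i\zeta\cos2\pi u}\,du=\gamma e^{-i\zeta}J_0(\zeta)=0,$$

and the case $l=-1$ follows by conjugation. Hence $\sum_k\phi^2(y-k)\equiv1$.

Let $\mathcal K(u,u')=\sum_k\phi(u-k)\phi(u'-k)$, which is $O((1+|u-u'|)^{-p})$ for every $p$. With $D=2^m$, the periodized spaces are nested and have kernels

$$K_m(x,y)=D\sum_{l\in\mathbb Z}\mathcal K(Dx,D(y+l)).$$

So $k_m\to1$ uniformly, and $K_m(x,\cdot)$ concentrates at $x$ for $0<x<1$.

For $|\omega|<1/3$, Poisson's formula gives $\int\mathcal K(u,u')e^{2\pi i\omega u'}du'=e^{2\pi i\omega u}$. Differentiating at $\omega=0$ shows that $\mathcal K$ reproduces all polynomials. For $0<x<1$, the periodic extension of $h$ differs from the Taylor polynomial of degree $\lceil\alpha\rceil-1$ of $h$ at $x$ by at most $C_x|y-x|^\alpha$, for all real $y$. Therefore $h_m(x)-h(x)=O(D^{-\alpha})$. □
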